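# Feature screening with 3τ − 2ρ: a cubic law for linear signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The measure TR = 3τ − 2ρ, built from Kendall's τ and Spearman's ρ, has the sure independence screening (SIS) property under a lower bound on its population values. We ask whether TR is even nonzero in a linear regression, where its two terms cancel to first order. For a unimodal feature and an arbitrary independent noise, we prove that TR has the sign of the slope and is at least a universal multiple of the cube of the Kolmogorov distance to independence. For a Gaussian feature and a positive slope we obtain $3\tau-2\rho>(2\pi^3/243)\rho^3$, and the constant is optimal. When the feature and the noise both have two modes, TR can vanish or take the wrong sign. The cubic law extends the SIS property in unimodal linear models from signals of order $n^{-\kappa}$ with $\kappa<1/2$ to $\kappa<3/4$. A phase diagram for a Gaussian model shows that $3/4$ cannot be improved.

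## 1 INTRODUCTION

Marginal screening ranks a large number of features by their association with a response and keeps the leading ones. Fan and Lv (2008) introduced it with the Pearson correlation, and Li et al. (2012) developed a robust version with Kendall's τ. Poignard et al. (2022) proposed to screen with the TR measure $3\tau-2\rho$ of Lu et al. (2018), ahead of a knockoff filter. They proved the SIS property assuming that $|\mathrm{TR}|$ is at least of order $n^{-\kappa}$, $\kappa<1/2$, on the active features. In their experiments, TR was the least effective measure on linear models.

It is not clear that a linear model provides any such signal. Near independence, the ratio $\rho/\tau$ typically tends to $3/2$ (Fredricks and Nelsen, 2007; Pinelis, 2022), which is exactly the value at which TR vanishes. Positive dependence does not determine the sign of what remains. Hutchinson and Lai (1990) conjectured that $\rho\le 3\tau/2$ for stochastically increasing pairs, but a counterexample is given by Nelsen (2006); see also Munroe et al. (2010) and Mroz and Trutschnig (2018). Under stochastic monotonicity one has $\tau\le\rho$ (Capéraà and Genest, 1993), and the range of $(\tau,\rho)$ over all distributions is known (Daniels, 1950; Schreyer et al., 2017). Neither result keeps TR away from zero. Bergsma and Dassios (2026) bound their sign covariance from below by a multiple of $\tau^2$, but that measure is nonnegative for every distribution.

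This paper asks when TR detects a linear signal, and how many observations it needs. Our contributions are as follows. We show that unimodality of the feature alone forces TR to be nonzero, with a universal cubic lower bound. We find the optimal constant in terms of ρ for Gaussian features. We show that two modes can destroy the signal. Finally, we identify the critical signal exponent for the SIS property. The work differs from that of Poignard et al. (2022) in two respects. The signal is derived from the model, with no moment, symmetry or smoothness condition on the noise. The screening guarantee holds in a larger range and comes with a matching impossibility result.

Section 2 sets out the framework. Section 3 studies the population measure and Section 4 the screening procedure. Section 5 gives two applications. Auxiliary results and all proofs are in the Supplementary Material.

## 2 FRAMEWORK

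All responses and features have continuous distributions, so there are no ties. For independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, let

$$\tau=\mathbb E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_2)],\qquad \rho=3\,\mathbb E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_3)].$$

Write $o(x_1,x_2,x_3)=\operatorname{sgn}(x_2-x_1)+\operatorname{sgn}(x_3-x_2)+\operatorname{sgn}(x_1-x_3)$. For distinct arguments, this is the sign of the permutation that sorts them. Expanding the product gives

$$\mathrm{TR}(Y,X):=3\tau-2\rho=\mathbb E[o(X_1,X_2,X_3)\,o(Y_1,Y_2,Y_3)].\tag{1}$$

This kernel is the one used by Fisher and Lee (1982) for circular data. The associated U-statistic $\widehat{\mathrm{TR}}$ is the estimator $3\widehat\tau_u-2\widehat\rho_u$ of Poignard et al. (2022).

We measure the strength of dependence by

$$\Delta(Y,X)=\sup_{x,y}\big|\mathbb P(X\le x,Y\le y)-\mathbb P(X\le x)\,\mathbb P(Y\le y)\big|.$$

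It vanishes only under independence, and it satisfies $|\tau|\le8\Delta$ and $|\rho|\le12\Delta$. A density $f$ is *unimodal* if every set $\{f>u\}$, $u>0$, is an interval. It has *at most two modes* if every such set is a union of at most two intervals.

Given features $X_1,\dots,X_p$ and $n$ independent observations, let $\mathcal S$ be the set of active features and $k_0=\operatorname{card}(\mathcal S)$. Let $\mathrm{TR}_k=\mathrm{TR}(Y,X_k)$, with estimator $\widehat{\mathrm{TR}}_k$, and put $\omega_k=|\mathrm{TR}_k|$, $\widehat\omega_k=|\widehat{\mathrm{TR}}_k|$. The screened set and the minimum model size are

$$\widehat{\mathcal S}^{\lambda_n}=\{k:\widehat\omega_k\ge\lambda_n\},\qquad \mathcal M=\operatorname{card}\{k:\widehat\omega_k\ge\min_{j\in\mathcal S}\widehat\omega_j\}.$$

## 3 THE TR SIGNAL IN LINEAR MODELS

In this section,

$$Y=h(bX+\varepsilon),\qquad b\ne0,\qquad \varepsilon\text{ independent of }X,\qquad h\text{ strictly increasing}.\tag{2}$$

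### 3.1 Unimodal features

**Theorem 3.1.** *In model (2), let $X$ have a unimodal density. Then, for every distribution of $\varepsilon$,*

$$\operatorname{sgn}(b)\,\mathrm{TR}(Y,X)\ \ge\ 10^{-4}\,\Delta(Y,X)^3\ >\ 0 .$$

Three comments are in order.

(i) For $b>0$, the Hutchinson–Lai inequality $\rho\le3\tau/2$ therefore holds throughout this class, with a gap of at least $10^{-4}(\tau/8)^3$. The noise may be discrete, multimodal or without moments.

(ii) The constant is not optimized, but the exponent is optimal. For a Gaussian pair with correlation $r\downarrow0$, one has $\Delta\sim r/(2\pi)$ and

$$\mathrm{TR}=\frac6\pi\arcsin r-\frac{12}\pi\arcsin\frac r2\sim\frac{3r^3}{4\pi}.\tag{3}$$

(iii) The proof writes TR as a quadratic form in the law of the noise, and shows that unimodality of $X$ makes its Fourier multiplier nonnegative. As a by-product, adding further independent noise never increases $|\mathrm{TR}|$.

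### 3.2 Gaussian features

**Theorem 3.2.** *In model (2), let $X$ be Gaussian and $b>0$. Then, for every distribution of $\varepsilon$,*

$$3\tau-2\rho\ >\ \frac{2\pi^3}{243}\,\rho^3 .$$

*The constant is optimal. The ratio of the two sides tends to one as $b\downarrow0$ when $\varepsilon$ has density $(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$.*

The inequality comes from the sharp Nash inequality, whose extremal function is this raised cosine. Gaussian noise is not the least favourable: it gives the limiting ratio $\mathrm{TR}/\rho^3\to\pi^2/36\approx0.274$, against the optimal $2\pi^3/243\approx0.255$.

### 3.3 Two modes

**Proposition 3.3.** *Consider model (2) with $b>0$.*

*(i) If $\varepsilon$ has a unimodal density, then $\mathrm{TR}(Y,X)>0$ for every continuous distribution of $X$.*

*(ii) There exist $X$ and $\varepsilon$, each having a bounded, compactly supported density with at most two modes, such that $\mathrm{TR}(Y,X)<0$ for $b=1$ and $\mathrm{TR}(Y,X)=0$ for some $b>1$.*

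Thus unimodality of either variable guarantees detection, whereas two modes in each do not. In (ii), Kendall's τ is positive for every $b>0$. The example rests on the failure of subadditivity of $t\mapsto\mathbb P(|\varepsilon-\varepsilon'|\le t)$, where $\varepsilon'$ is an independent copy of $\varepsilon$. This failure is known from the sharpness of the "123 theorem" of Alon and Yuster (1995).

## 4 SURE SCREENING AND ITS LIMIT

We work under the following conditions.

**Assumption 1.** *For every $k$, the feature $X_k$ has a unimodal density and $Y=h_k(b_kX_k+\varepsilon_k)$, with $b_k\in\mathbb R$, $h_k$ strictly increasing and $\varepsilon_k$ independent of $X_k$.*

This covers $Y=h(\beta^\top X+\varepsilon)$ with an arbitrary independent noise in two standard cases. For independent unimodal features, $b_k=\beta_k$. For Gaussian features with any covariance matrix $\Sigma$, $b_k=(\Sigma\beta)_k/\Sigma_{kk}$.

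**Assumption 2.** *There are $L_1>0$ and $0\le\kappa<3/4$ such that $\min_{k\in\mathcal S}\omega_k\ge2L_1n^{-\kappa}$.*

By Theorem 3.1, this holds with $\kappa=3\gamma$ whenever the active Kendall correlations are at least of order $n^{-\gamma}$ in absolute value, with $\gamma<1/4$.

**Theorem 4.1.** *Under Assumption 1, there are absolute constants $c,C>0$ such that, for all $k$, $n\ge3$ and $t>0$,*

$$\mathbb P\big(|\widehat{\mathrm{TR}}_k-\mathrm{TR}_k|\ge t\big)\le C\exp\Big(-cn\min\big\{t^2\omega_k^{-2/3},\,t\big\}\Big),\tag{4}$$

*where the minimum is $t$ if $\omega_k=0$. Under Assumption 2 as well, let $\lambda_n=L_2n^{-\kappa}$ with $0<L_2\le L_1$. Then, for some $c'>0$ depending only on $L_2$,*

$$\mathbb P\big(\mathcal S\subseteq\widehat{\mathcal S}^{\lambda_n}\big)\ge1-Ck_0e^{-c'n^{1-4\kappa/3}},$$

$$\mathbb P\big(\widehat{\mathcal S}^{\lambda_n}\subseteq\{k:\omega_k>\lambda_n/2\}\big)\ge1-Cp\,e^{-c'n^{1-4\kappa/3}}.$$

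The general bound of Poignard et al. (2022) has exponent $n^{1-2\kappa}$. We gain because Theorem 3.1 forces the linear part of $\widehat{\mathrm{TR}}_k$ to be small whenever $\omega_k$ is small.

To see that $3/4$ is the limit, let $Y,Z_1,\dots,Z_p$ be independent standard normal variables and set

$$X_k=rY+\sqrt{1-r^2}\,Z_k\quad(k\le k_0),\qquad X_k=Z_k\quad(k>k_0).\tag{5}$$

This is a Gaussian linear model with $\mathcal S=\{1,\dots,k_0\}$ and active coefficients $r/(1+(k_0-1)r^2)$.

**Theorem 4.2.** *In model (5), let $r=n^{-\gamma}$, $k_0=\lceil n^\delta\rceil$ and $2k_0\le p\le n^q$, for fixed $0<\gamma<1/2$, $\delta\ge0$ and $q>0$.*

*(i) If $\gamma<1/4$ or $\gamma+\delta<1/2$, then $\mathbb P(\mathcal M=k_0)\to1$.*

*(ii) If $\gamma\ge1/4$ and $\gamma+\delta>1/2$, then $\min_{k\in\mathcal S}\widehat\omega_k=O_{\mathbb P}(1/n)$. Moreover, for every $\eta>0$ there is $c_\eta>0$ such that*

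$$\liminf_{n\to\infty}\ \mathbb P(\mathcal M-k_0\ge c_\eta\,p)\ge1-\eta .$$

We note the following.

(i) By (3), the active signal is of order $n^{-3\gamma}$. So the conclusion of Theorem 4.1 already fails at $\kappa=3/4$. No other threshold helps, because a fixed fraction of the inactive features outranks an active one.

(ii) Ranking by Kendall's τ gives $\mathbb P(\mathcal M=k_0)\to1$ for all $\gamma<1/2$ and all $\delta$, by Hoeffding's inequality and a union bound.

(iii) For $1/4<\gamma<1/2-\delta$, TR succeeds although the mean of an active statistic, of order $r^3$, is negligible against its fluctuations, of order $r/\sqrt n$. These fluctuations exceed the null scale $1/n$, and the absolute value turns them into a signal. With too many active features, one of them falls near zero. We do not treat the boundary $\gamma+\delta=1/2$, $\gamma\ge1/4$.

## 5 APPLICATIONS

### 5.1 Linear simulation designs

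Models 1.a–1.c of Poignard et al. (2022) have positively correlated Gaussian features, positive coefficients, and Gaussian or Student noise. Theorem 3.2 shows that every active feature has a positive TR, including under Student noise with infinite variance. The signal is nevertheless weak. A Gaussian correlation of $0.2$ gives $\tau\approx0.128$ but $\mathrm{TR}\approx0.002$. This is consistent with the performance they report on these models.

### 5.2 Screening before knockoffs

Their false discovery rate guarantee is conditional on the event that the first step retains all active features, and that step keeps fewer features than half the size of the second subsample. Suppose both subsamples have size of order $n$ and $p/n\to\infty$. In regime (ii) of Theorem 4.2, the probability of this event tends to zero for TR. With Kendall's τ it tends to one, provided at least $k_0$ features are kept.

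---

# Supplementary Material

Section A collects the cited results and four lemmas. Section B proves the statements of the main text.

## A TOOLKIT

We write $U_n(\psi)$ for the U-statistic with symmetric kernel $\psi$, and $\phi,\Phi$ for the standard normal density and distribution function. We use four published results.

**(T1)** (Carlen and Loss, 1993, in dimension one.) For $f\in L^1(\mathbb R)\cap H^1(\mathbb R)$,

$$\|f\|_2^6\le\frac{27}{16\pi^2}\|f'\|_2^2\,\|f\|_1^4,$$

with equality for $f(x)=(1+\cos x)\mathbf 1_{|x|\le\pi}$.

**(T2)** (Arcones and Giné, 1993, Proposition 2.3.) If $\psi$ is completely degenerate of degree $m$ and $|\psi|\le B$, then $\mathbb P(|U_n(\psi)|\ge t)\le C_m\exp(-c_mn(t/B)^{2/m})$.

**(T3)** (Chen and Shao, 2007, Theorem 2.1.) Let $\xi_1,\dots,\xi_n$ be independent and $W=\sum_i g_i(\xi_i)$, with centred summands and $\operatorname{Var}W=1$. Let $\Theta$ be a function of all the $\xi_j$, and $\Theta_i$ a function of $(\xi_j)_{j\ne i}$. Then

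$$\sup_z|\mathbb P(W+\Theta\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|W\Theta|+\sum_i\mathbb E|g_i(\Theta-\Theta_i)|.$$

**(T4)** (Serfling, 1980, Section 5.5.2.) Let $\psi$ be bounded, centred and of degree three, with zero first projection and nonzero second projection $\psi_2$. Then $nU_n(\psi)$ converges in law to $3\sum_j\lambda_j(N_j^2-1)$. Here the $\lambda_j$ are the eigenvalues of $\psi_2$ and the $N_j$ are independent standard normals.

Let $\widehat\nu$ be the characteristic function of $\varepsilon$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. Define

$$g(t)=\mathbb E\operatorname{sgn}(t+\varepsilon-\varepsilon'),\qquad \Lambda(x,y,z)=4\sin\tfrac{|x-y|}2\,\sin\tfrac{|y-z|}2\,\sin\tfrac{|x-z|}2 .$$

For $t>0$, we have $g(t)=\mathbb P(|\varepsilon-\varepsilon'|<t)+\frac12\mathbb P(|\varepsilon-\varepsilon'|=t)>0$.

**Lemma A.1.** *Let $Y=X+\varepsilon$, and let $A,B$ be the two spacings of three independent copies $X_1,X_2,X_3$ of $X$. Then $\tau=\mathbb Eg(|X_1-X_2|)>0$ and*

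$$\mathrm{TR}=\mathbb E[g(A)+g(B)-g(A+B)].\tag{6}$$

*Moreover, with $T(\xi)=\mathbb E\Lambda(\xi X_1,\xi X_2,\xi X_3)$,*

$$\mathrm{TR}=\lim_{N\to\infty}\frac2\pi\int_{1/N}^NT(\xi)\,|\widehat\nu(\xi)|^2\,\frac{d\xi}\xi .\tag{7}$$

*Proof.* Condition on the $X_i$. The formula for τ is immediate, and (6) follows from (1) after labelling the points in increasing order of $X$.

The integrals $\frac2\pi\int_{1/N}^N\sin(\xi s)\,d\xi/\xi$ are uniformly bounded and converge to $\operatorname{sgn}(s)$. Since $\mathbb E\sin\xi(t+\varepsilon-\varepsilon')=\sin(\xi t)|\widehat\nu(\xi)|^2$, we get

$$g(t)=\lim_{N\to\infty}\frac2\pi\int_{1/N}^N\sin(\xi t)\,|\widehat\nu(\xi)|^2\,\frac{d\xi}\xi,\tag{8}$$

boundedly in $t$. Now use $\sin a+\sin b-\sin(a+b)=4\sin\frac a2\sin\frac b2\sin\frac{a+b}2$ and dominated convergence. □

The function $\Lambda$ changes sign. The next lemma, which is the key step, shows that its averages over nested intervals do not.

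**Lemma A.2.** *Let $x\in J\subseteq K$, where $J$ and $K$ are bounded intervals of positive length. Then*

$$\frac1{|J||K|}\int_J\int_K\Lambda(x,y,z)\,dz\,dy\ \ge\ \frac{|J|^3}{364}\,\mathbf 1_{|J|\le1}.$$

*Proof.* Take $x=0$, $J=[-s',s]$ and $K=[-t',t]$, with $0\le s\le t$ and $0\le s'\le t'$. Put $\sigma(u)=u-\sin u$ and $\chi(u)=1-\cos u$. Both are nonnegative for $u\ge0$. For $y,z\ge0$, the addition formulas give

$$\Lambda(0,y,z)=\operatorname{sgn}(z-y)\big[\chi'(y)\sigma'(z)-\sigma'(y)\chi'(z)\big],$$

$$\Lambda(0,-y,z)=\chi'(y)\sigma'(z)+\sigma'(y)\chi'(z).$$

Since $\Lambda$ is invariant under reflection, integration over the four quadrants yields

$$\int_J\int_K\Lambda\ \ge\ P(s,t)+P(s',t')+\chi(s)\sigma(t')+\chi(s')\sigma(t),\tag{9}$$

where

$$P(s,t):=\int_0^s\!\!\int_0^t\Lambda(0,y,z)\,dz\,dy=2R(s)+\chi(s)\sigma(t)-\sigma(s)\chi(t),$$

$$R(s):=\int_0^s(\chi\sigma'-\sigma\chi')=2s+s\cos s-3\sin s .$$

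*Case $s\le1$.* We claim that $P(s,t)\ge0.3\,\chi(s)\sigma(t)$. From $|\sin u|\le\sqrt{2\chi(u)}$ we get $(\chi^{3/2})'\le(3/\sqrt2)\sigma'$, and so $\sigma(t)^2\ge\frac29\chi(t)^3$ for all $t\ge0$. The alternating Taylor series give

$$R(s)\ge\frac{s^5}{60}-\frac{s^7}{1260}\ge\frac{s^5}{63},\qquad\chi(s)\ge\frac{11s^2}{24},\qquad\sigma(s)\le\frac{s^3}6 .$$

Apply the arithmetic–geometric mean inequality to $2R(s)$ and two copies of $0.35\,\chi(s)\sigma(t)$:

$$2R(s)+0.7\,\chi(s)\sigma(t)\ \ge\ \big(1.47\,R(s)\chi(s)^2\big)^{1/3}\chi(t)\ \ge\ \sigma(s)\chi(t).$$

The last step uses $\frac{1.47}{63}\cdot\frac{121}{576}>\frac1{216}$. This proves the claim.

*Case $s>1$.* We claim that $P(s,t)\ge0$. If $t\le2\pi$, the integrand is nonnegative. If $t>2\pi$, then $\sigma(t)\ge2$ and $\chi(t)\le2$, so

$$P(s,t)\ge2s(1+\cos s)-4\sin s+2(1-\cos s)\ge4(1-\sin s)\ge0 .$$

The two cases show that the right side of (9) is always nonnegative. If $|J|\le1$, it is at least $0.3\,(\chi(s)+\chi(s'))(\sigma(t)+\sigma(t'))$. In that case $\chi(s)+\chi(s')\ge\frac{11}{48}|J|^2$, and

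$$\frac{\sigma(t)+\sigma(t')}{|K|}\ge1-\frac{|\sin(|K|/2)|}{|K|/2}\ge1-\frac{\sin(|J|/2)}{|J|/2}\ge\frac{|J|^2}{25}.$$

Finally, $0.3\cdot\frac{11}{48}\cdot\frac1{25}>\frac1{364}$. □

The next lemma is a variant of the inequality of Esseen (1966) for the concentration function $Q(\ell)=\sup_x\mathbb P(x\le\varepsilon\le x+\ell)$.

**Lemma A.3.** *For every $\ell>0$, $\ Q(\ell)^3\le58\,\ell^3\int_0^{1/\ell}\xi^2|\widehat\nu(\xi)|^2d\xi$.*

*Proof.* By scaling, take $\ell=1$, and call the integral $I$. The function

$$2\int_0^1(1-\xi)\cos(\xi x)\,d\xi=\Big(\frac{\sin(x/2)}{x/2}\Big)^2$$

is nonnegative, and it is at least $47/48$ for $|x|\le1/2$. Hence, for any $u>0$,

$$\tfrac{47}{48}\,Q(1)\le2\int_0^1|\widehat\nu|\le2\big(u+\sqrt{I/u}\big).$$

Here we used $|\widehat\nu|\le1$ below $u$ and the Cauchy–Schwarz inequality above $u$. The choice $u=(I/4)^{1/3}$ gives $Q(1)^3\le54\,(48/47)^3I\le58I$. □

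For a sample $O_i=(X_i,Y_i)$, the Hoeffding decomposition is

$$\widehat{\mathrm{TR}}-\mathrm{TR}=\frac3n\sum_{i=1}^n\psi_1(O_i)+\mathcal R_n,\qquad\mathcal R_n=3U_n(\psi_2)+U_n(\psi_3).\tag{10}$$

The kernels $\psi_j$ are completely degenerate and bounded by $8$.

**Lemma A.4.** *Let $\mathsf C$ be the copula of $(X,Y)$ and $D(u,v)=\mathsf C(u,v)-uv$. On the uniform scale,*

$$\psi_1(u,v)+\mathrm{TR}=\tau+8\Big[D(u,v)-\int_0^1D(s,v)\,ds-\int_0^1D(u,s)\,ds\Big].$$

*In particular, $\psi_1$ takes its values in an interval of length $48\Delta$.*

*Proof.* The left side is $\mathbb E[o(u,U_2,U_3)\,o(v,V_2,V_3)]$, where the $(U_i,V_i)$ are independent with law $\mathsf C$. Write

$$o(u,U_2,U_3)=\operatorname{sgn}(U_3-U_2)+[\operatorname{sgn}(U_2-u)-\operatorname{sgn}(U_3-u)],$$

and likewise for $V$. The product of the two first terms has mean τ. The product of the two brackets has mean $2\operatorname{Cov}(\operatorname{sgn}(U-u),\operatorname{sgn}(V-v))=8D(u,v)$. One cross product has mean $-2\operatorname{Cov}(2U-1,\operatorname{sgn}(V-v))=-8\int_0^1D(s,v)\,ds$, and the other is symmetric. The last assertion follows from $|D|\le\Delta$. □

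## B Proofs

The quantities τ, ρ and Δ are invariant under increasing transformations. Replacing $X$ by $-X$ changes the signs of τ and ρ and preserves Δ. In model (2) we may therefore take $Y=X+\varepsilon$ whenever the slope is fixed.

### Proof of Theorem 3.1

*Proof.* Let $f$ be the density of $X$, and let $H$ have density $u\mapsto|\{f>u\}|$ on $(0,\infty)$. A point drawn uniformly from $\{f>H\}$ has density $f$. Write $H$ as a nonincreasing function of a uniform variable $V$ on $(0,1)$. We obtain bounded intervals $I(v)$, increasing in $v$, such that $X$ is uniform on $I(V)$ given $V$. Put $\ell(v)=|I(v)|>0$.

*Lower bound on TR.* Generate $X_1,X_2,X_3$ from independent $V_1,V_2,V_3$. Condition on the $V_i$ and on the point attached to the smallest of them. That point lies in $I(V_{(2)})\subseteq I(V_{(3)})$, and the other two points are independent and uniform on these intervals. The median $V_{(2)}$ has density $6v(1-v)$. Since $\Lambda$ is symmetric, Lemma A.2 gives, for every $\xi>0$,

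$$T(\xi)\ge\frac1{364}\int_0^1(\xi\ell(v))^3\,\mathbf 1_{\xi\ell(v)\le1}\;6v(1-v)\,dv .$$

In particular $T\ge0$, so (7) is an integral over $(0,\infty)$. Tonelli's theorem and Lemma A.3 yield

$$\mathrm{TR}\ge\frac{2}{\pi\cdot364\cdot58}\int_0^1Q(\ell(v))^3\,6v(1-v)\,dv .\tag{11}$$

*Upper bound on Δ.* Let $G$ be the distribution function of $\varepsilon$. Then

$$\operatorname{Cov}(\mathbf 1_{X\le x},\mathbf 1_{Y\le y})=\tfrac12\,\mathbb E\big[(\mathbf 1_{X_1\le x}-\mathbf 1_{X_2\le x})\,(G(y-X_1)-G(y-X_2))\big].$$

Both $X_1$ and $X_2$ lie in $I(V_1\vee V_2)$, and $V_1\vee V_2$ has density $2v$. Therefore $\Delta\le\int_0^1v\,Q(\ell(v))\,dv$. By Hölder's inequality,

$$\Delta^3\le\Big(\int_0^1\frac{v^{3/2}\,dv}{\sqrt{6v(1-v)}}\Big)^2\int_0^1Q(\ell(v))^3\,6v(1-v)\,dv=\frac8{27}\int_0^1Q(\ell(v))^3\,6v(1-v)\,dv .$$

Combine this with (11), noting that $\frac{27}8\cdot\frac2{\pi\cdot364\cdot58}>10^{-4}$. Finally, $\Delta>0$ because $\tau>0$. □

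### Proof of Theorem 3.2

*Proof.* Take $X$ standard normal and $Y=X+\varepsilon$. The density $f_Y$ of $Y$ has squared Fourier modulus $e^{-\xi^2}|\widehat\nu(\xi)|^2$. If $N_1,N_2$ are standard normals with correlation $t\in[0,1]$, then

$$\mathbb E[\operatorname{sgn}(N_2)\sin(\sqrt2\,\xi N_1)]=e^{-\xi^2(1-t^2)}\,\mathbb E\sin(\sqrt2\,\xi t|N_2|)=\frac{2\xi}{\sqrt\pi}\,e^{-\xi^2}\int_0^te^{s^2\xi^2}ds .$$

We have $\tau=\mathbb E[\operatorname{sgn}(X_1-X_2)g(X_1-X_2)]$ and $\rho=3\mathbb E[\operatorname{sgn}(X_1-X_3)g(X_1-X_2)]$. Insert (8) and use the last identity with $t=1$ and $t=1/2$. With $d\mu=4\pi^{-3/2}e^{-\xi^2}|\widehat\nu(\xi)|^2d\xi$ on $(0,\infty)$, this gives

$$\tau=\int\!\!\int_0^1e^{s^2\xi^2}ds\,d\mu,\qquad\rho=3\int\!\!\int_0^{1/2}e^{s^2\xi^2}ds\,d\mu .\tag{12}$$

Let $m_j=\int\xi^{2j}d\mu$, $e_j=m_j/(4^jj!(2j+1))$ and $E=\sum_{j\ge2}e_j>0$. Expanding the exponentials,

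$$x:=\tfrac23\rho=e_0+e_1+E,\qquad\mathrm{TR}=3\sum_{j\ge1}(4^j-1)e_j\ge9e_1+45E .$$

By Plancherel's theorem, $m_0=4\pi^{-1/2}\|f_Y\|_2^2$ and $m_1=4\pi^{-1/2}\|f_Y'\|_2^2$. So (T1) reads $m_1\ge\pi^3m_0^3/27$, that is,

$$ae_0^3\le9e_1,\qquad a:=\pi^3/36<1 .$$

The Cauchy–Schwarz inequality $m_1^2\le m_0m_2$ gives $e_1^2/e_0\le\frac{10}9e_2\le\frac{10}9E$. Since $x\le2/3$, we also have $ae_0(3e_0+e_1)\le3ax^2\le4/3$. Therefore

$$\begin{aligned}
ax^3&\le a(e_0+e_1)^3+3ax^2E\\
&=ae_0^3+\big[3ae_0^2e_1+a(3e_0+e_1)e_1^2\big]+3ax^2E\\
&\le9e_1+\Big(27+\frac43\Big)\frac{e_1^2}{e_0}+\frac43E\ \le\ 9e_1+33E\ <\ \mathrm{TR}.
\end{aligned}$$

As $a(2/3)^3=2\pi^3/243$, the inequality is proved.

For optimality, let $\varepsilon$ have the raised cosine density $f_0\in H^1(\mathbb R)$ and let $Y=bX+\varepsilon$. Apply (12) to the noise $\varepsilon/b$ and substitute $\xi=bu$. The function

$$\xi^{-2}e^{-\xi^2}\Big(\int_{1/2}^1-\int_0^{1/2}\Big)e^{s^2\xi^2}ds$$

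is bounded on $(0,\infty)$ and tends to $1/4$ at zero. Dominated convergence gives, as $b\downarrow0$,

$$\frac{\mathrm{TR}}{b^3}\to\frac3{\sqrt\pi}\|f_0'\|_2^2,\qquad\frac\rho b\to\frac6{\sqrt\pi}\|f_0\|_2^2 .$$

By the equality case of (T1), $\mathrm{TR}/\rho^3\to\frac\pi{72}\cdot\frac{16\pi^2}{27}=\frac{2\pi^3}{243}$. □

### Proof of Proposition 3.3

*Proof.* (i) Let $f$ be the density of $\varepsilon$. The density of $\varepsilon-\varepsilon'$ is

$$d(t)=\int f(x)f(x+t)\,dx=\iint\big|\{f>u\}\cap(\{f>u'\}-t)\big|\,du\,du'.$$

The level sets are nested intervals, so the integrand is continuous and nonincreasing in $t\ge0$. Hence $d$ is nonincreasing on $[0,\infty)$, as shown by Hodges and Lehmann (1954), and $d(0+)=d(0)$.

Also, $d(t)<d(0)$ for $t>0$. This is clear if $d(0)=\infty$. Otherwise $2d(0)-2d(t)=\|f-f(\cdot+t)\|_2^2>0$, since a density is not periodic. Thus, for $A,B>0$,

$$g(A)+g(B)-g(A+B)=2\int_0^A\big(d(s)-d(s+B)\big)\,ds>0,$$

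and (6) concludes.

(ii) For $0<t<1$ and $x\ge0$, let

$$k_t(x)=\mathbf 1_{x<t}+(1-x)_+-\min\{1,(1+t-x)_+\}.$$

If $|\varepsilon-\varepsilon'|$ has no atom at $t$, then

$$\Psi_t:=\int_0^1[g(t)+g(s)-g(t+s)]\,ds=\mathbb E\,k_t(|\varepsilon-\varepsilon'|).$$

As $t\uparrow1$, $k_t$ converges boundedly to the function $k$ equal to $1-x$ on $[0,1)$ and to $-(2-x)_+$ on $[1,\infty)$.

First let $\varepsilon$ have atoms of mass $9/20$ at $0$ and at $1$, and mass $1/10$ spread uniformly on $[1,3]$. We compute $\mathbb Ek(|\varepsilon-\varepsilon'|)$ by pairs of components.

- Pairs of atoms contribute $0$, because $k(0)=-k(1)$.
- The atom at $1$ paired with the uniform part contributes $0$, because $\int_0^2k=0$.
- The atom at $0$ paired with the uniform part contributes $2\cdot\frac9{20}\cdot\frac1{10}\cdot(-\frac14)=-\frac9{400}$.
- The uniform part paired with itself contributes at most $\frac1{100}$.

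The total is negative, so we may fix $t<1$ with $\Psi_t<0$. The only discontinuity of $k_t$ is at $t$, where $|\varepsilon-\varepsilon'|$ has no atom. Hence $\Psi_t$ stays negative when the atoms are spread uniformly on $[0,\zeta]$ and $[1,1+\zeta]$, for small $\zeta>0$. Fix this noise. It has a bounded density with two modes, and its function $g$ is continuous with $g(0)=0$.

The function $g(A)+g(B)-g(A+B)$ of three points is now bounded and continuous, and it vanishes when two points coincide. Let $X$ have atoms of mass $(1-\alpha)/2$ at $0$ and at $t$, and mass $\alpha$ spread uniformly on $[t,t+1]$. The expectation in (6) equals

$$6\Big(\frac{1-\alpha}2\Big)^2\alpha\,\Psi_t+O(\alpha^2),$$

which is negative for small $\alpha$. It stays negative when the atoms are spread uniformly on $[0,\zeta']$ and $[t,t+\zeta']$, for small $\zeta'>0$. The resulting $X$ has a bounded density with two modes, and $\mathrm{TR}(X+\varepsilon,X)<0$.

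Finally, $b\mapsto\mathbb E[g(bA)+g(bB)-g(bA+bB)]$ is continuous and tends to $1$ as $b\to\infty$. It therefore vanishes at some $b>1$. □

### Proof of Theorem 4.1

*Proof.* Since $|\widehat{\mathrm{TR}}_k-\mathrm{TR}_k|\le2$, we may assume $t\le2$. By Theorem 3.1, $\Delta(Y,X_k)\le(10^4\omega_k)^{1/3}$. This also holds when $b_k=0$, as both sides are then zero.

By Lemma A.4 and Hoeffding's inequality, the linear term in (10) exceeds $t/2$ in absolute value with probability at most $2\exp(-cnt^2\omega_k^{-2/3})$. That term is identically zero if $\omega_k=0$. By (T2),

$$\mathbb P(|\mathcal R_n|\ge t/2)\le Ce^{-cnt}+Ce^{-cnt^{2/3}}\le C'e^{-c''nt}.$$

This proves (4).

If $k\in\mathcal S$ and $\widehat\omega_k<\lambda_n$, the estimation error is at least $\omega_k/2$. Since $2\lambda_n\le\omega_k\le1$, (4) bounds the probability of this event by $C\exp(-cn\lambda_n^{4/3})$.

If $\omega_k\le\lambda_n/2$ and $\widehat\omega_k\ge\lambda_n$, the error is at least $\lambda_n/2$, and necessarily $\lambda_n\le1$. Then (4) gives a bound of the same form. Union bounds complete the proof. □

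### Proof of Theorem 4.2

*Proof.* For $\gamma<1/4$, apply Theorem 4.1 with $\kappa=3\gamma$, using (3) and the fact that $\omega_k=0$ for $k\notin\mathcal S$.

For the remaining cases we condition on $\mathbf Y=(Y_1,\dots,Y_n)$. Given $\mathbf Y$, the active statistics are independent and identically distributed. Let $\widehat{\mathrm{TR}}$ be one of them, and put

$$\pi_n(t)=\mathbb P\big(n|\widehat{\mathrm{TR}}|\le t\mid\mathbf Y\big).$$

*The linear term.* By the identity of Plackett (1954), $D(\Phi(x),\Phi(y))=\int_0^r\phi_s(x,y)\,ds$, where $\phi_s$ is the bivariate normal density with correlation $s$. As $s\to0$, $\phi_s(x,y)\to\phi(x)\phi(y)$ uniformly. Since $\tau\sim2r/\pi$ and $\mathrm{TR}=O(r^3)$, Lemma A.4 gives, on the Gaussian scale and uniformly in $(x,y)$,

$$\psi_1(x,y)=8r\big(w(x)w(y)+o(1)\big),\qquad w=\phi-\frac1{2\sqrt\pi}.$$

The law of $X$ given $Y=y$ tends to the standard normal law in total variation. Hence $r^{-2}\operatorname{Var}(\psi_1\mid Y=y)$ is bounded and converges to $64\,w(y)^2\,\mathbb Ew(Z_1)^2$. Define

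$$\mu_n=\mathrm{TR}+\frac3n\sum_i\mathbb E[\psi_1(O_i)\mid Y_i],\qquad s_n^2=\frac9{n^2}\sum_i\operatorname{Var}(\psi_1(O_i)\mid Y_i).$$

By Chebyshev's inequality and dominated convergence,

$$\mu_n=O(r^3)+O_{\mathbb P}(r/\sqrt n),\qquad\frac{ns_n^2}{r^2}\xrightarrow{\ \mathbb P\ }576\,\big(\mathbb Ew(Z_1)^2\big)^2>0 .\tag{13}$$

*Conditional normal approximation.* Let $\mathcal R_n^{(i)}$ be the sum of the terms of $\mathcal R_n$ that do not involve observation $i$. The terms of $\mathcal R_n$ are orthogonal, and each involves at most three observations. So

$$\mathbb E\mathcal R_n^2=O(n^{-2}),\qquad\sum_i\mathbb E(\mathcal R_n-\mathcal R_n^{(i)})^2\le3\,\mathbb E\mathcal R_n^2 .\tag{14}$$

On the event $s_n>0$, whose probability tends to one, apply (T3) conditionally on $\mathbf Y$ with

$$g_i=\frac{3\big(\psi_1(O_i)-\mathbb E[\psi_1(O_i)\mid Y_i]\big)}{ns_n},\qquad\Theta=\frac{\mathcal R_n}{s_n},\qquad\Theta_i=\frac{\mathcal R_n^{(i)}}{s_n}.$$

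We have $|g_i|\le C/(ns_n)$ and $\sum_i\mathbb E[g_i^2\mid\mathbf Y]=1$. By the Cauchy–Schwarz inequality, the error in (T3) is at most $K_n/(ns_n)$, where

$$K_n=6.1\,C+n\,\mathbb E[\mathcal R_n^2\mid\mathbf Y]^{1/2}+n\Big(\sum_i\mathbb E\big[(\mathcal R_n-\mathcal R_n^{(i)})^2\mid\mathbf Y\big]\Big)^{1/2}.$$

By (14) and Markov's inequality, $K_n=O_{\mathbb P}(1)$. Thus, for all $t>0$,

$$\Big|\pi_n(t)-\Big[\Phi\Big(\frac{t/n-\mu_n}{s_n}\Big)-\Phi\Big(\frac{-t/n-\mu_n}{s_n}\Big)\Big]\Big|\le\frac{2K_n}{ns_n}.\tag{15}$$

*Part (i) when $\gamma+\delta<1/2$.* Take $t_n=(\log n)^2$. By (13) and (15),

$$k_0\pi_n(t_n)\le\frac{k_0(t_n+2K_n)}{ns_n}=O_{\mathbb P}\big(t_n\,n^{\gamma+\delta-1/2}\big)=o_{\mathbb P}(1).$$

Hence $\mathbb P(\min_{k\in\mathcal S}n\widehat\omega_k\le t_n)\le\mathbb E\min\{1,k_0\pi_n(t_n)\}\to0$. On the other hand, (4) gives $\mathbb P(\max_{k\notin\mathcal S}n\widehat\omega_k\ge t_n)\le Cpe^{-ct_n}\to0$. This proves (i).

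*Part (ii).* Since $\gamma\ge1/4$, (13) gives $\mu_n/s_n=O_{\mathbb P}(r^2\sqrt n+1)=O_{\mathbb P}(1)$. Given $\eta>0$, choose $L$ such that, for large $n$, the event

$$K_n\le L,\qquad|\mu_n|\le Ls_n,\qquad L^{-1}r\sqrt n\le ns_n\le Lr\sqrt n$$

has probability at least $1-\eta$. Put $t=(L+1)/\phi(L+1)$. Because $r\sqrt n\to\infty$, on this event we have $t/(ns_n)\le1$ for large $n$. Then (15) gives

$$\pi_n(t)\ge\frac{2t\,\phi(L+1)-2L}{ns_n}\ge\frac2{Lr\sqrt n}.$$

By conditional independence, and since $\gamma+\delta>1/2$,

$$\mathbb P\Big(\min_{k\in\mathcal S}n\widehat\omega_k>t\Big)\le\eta+\exp\Big(-\frac2L\,n^{\gamma+\delta-1/2}\Big)=\eta+o(1).\tag{16}$$

This is the first assertion of (ii).

Given $\mathbf Y$, the inactive statistics are independent, with a common law that does not depend on $\mathbf Y$. They are therefore independent and identically distributed. For an inactive feature, $\psi_1=0$ and, on the uniform scale,

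$$\psi_2\big((u,v),(u',v')\big)=\big[\operatorname{sgn}(u'-u)-2(u'-u)\big]\big[\operatorname{sgn}(v'-v)-2(v'-v)\big].$$

This kernel is not zero. The limit law in (T4) is thus that of a nonzero multiple of a chi-square variable plus an independent variable, and its support is unbounded. So there is $c_\eta>0$ such that $\mathbb P(n\widehat\omega_k>t)\ge4c_\eta$ for inactive $k$ and large $n$.

There are at least $p/2$ inactive features, and $p\to\infty$ because $\delta>0$. By Chebyshev's inequality, at least $c_\eta p$ of them satisfy $n\widehat\omega_k>t$, with probability tending to one. Together with (16), this proves (ii). □
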